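# Quasi-Convex Losses are Learnable in Every Dimension, but Only at a Cubic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many examples are needed to minimize an expected loss when each individual loss is Lipschitz and quasi-convex. We show that $O(1/\varepsilon^3)$ examples suffice over any convex subset of the Euclidean unit ball, whatever its dimension. The exponent cannot be improved, even for the multiclass ramp loss: in dimension $d$ the sample complexity is $\Theta\big((\min\{1/\varepsilon,\sqrt d\}+\log(1/\delta))/\varepsilon^2\big)$. The corresponding online problem has dimension-free minimax regret $\Theta(T^{2/3})$.

## 1 Introduction

Convexity is the usual explanation for why a high-dimensional model can be learned from few examples. Many losses give up convexity in order to limit the influence of any single example. Clipped regression losses, sigmoidal losses and the ramp loss are all of this kind. They keep a weaker property, *quasi-convexity*: their sublevel sets are convex. In this paper we determine how much statistical help that property provides.

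Let $W$ be a closed convex subset of the unit ball of $\mathbb R^d$. We observe losses $f_1,\dots,f_n:W\to\mathbb R$, drawn i.i.d. from an unknown distribution $\mathcal D$, each of them $1$-Lipschitz and quasi-convex. We want a point whose risk
$$F(w)=\mathbb E_{f\sim\mathcal D}\,f(w)$$
is within $\varepsilon$ of the minimum. Nothing is assumed about $F$ itself. Averaging destroys quasi-convexity, so $F$ may have many separated minima.

The general tool for nonconvex problems is uniform convergence, which gives $O(d/\varepsilon^2)$ for all Lipschitz losses. It cannot give a dimension-free bound, since it already fails for convex losses (Shalev-Shwartz et al., 2009). Empirical risk minimization (ERM) fails with it (Feldman, 2016; Burla and Livni, 2026). Convex losses are nevertheless learnable from $O(1/\varepsilon^2)$ examples, by stochastic gradient descent or by regularization. The analyses of both methods use the convexity of sums of losses, which we do not have.

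Are quasi-convex losses learnable independently of the dimension? If so, are they as easy as convex ones? The best bounds we know of are the inherited ones, $\Omega(1/\varepsilon^2)$ and $O(d/\varepsilon^2)$. Our main results close this gap:

- Every Lipschitz quasi-convex problem is learnable from $O(1/\varepsilon^3)$ examples, and also from $O(\sqrt d/\varepsilon^2)$ examples (Theorem 3).
- The smaller of these two bounds is necessary, even for the multiclass ramp loss, which is a convex loss clipped at $1$ (Theorem 1).
- Online learning with Lipschitz quasi-convex losses has dimension-free minimax regret $\Theta(T^{2/3})$ (Theorem 7).

At constant confidence, the resulting picture on the Euclidean ball is as follows. The first and last rows are standard.

| Lipschitz losses | Sample complexity |
|---|---|
| convex | $\Theta(1/\varepsilon^2)$ |
| quasi-convex | $\Theta(\min\{1/\varepsilon^3,\ \sqrt d/\varepsilon^2\})$ |
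| arbitrary | $\Theta(d/\varepsilon^2)$ |

Our starting point is an idea of Montasser, Hanneke and Srebro (2019) from adversarially robust learning. Their loss is a supremum over perturbations, and uniform convergence fails for it. They *inflate* each example into the possibly infinite set of constraints that it imposes. They then *compress* a solution of all these constraints into a short description that refers only to the original examples. A quasi-convex loss has the same structure, because the requirement $f(w)\le t$ is an intersection of halfspace constraints.

Inflation and compression give a set of $e^{O(1/\varepsilon^2)}$ candidates, one of which is nearly optimal. A union bound over this set costs $O(1/\varepsilon^4)$ examples. Chaining does not directly improve on this, because compression approximates a loss only from one side: the decoded point is not much worse than the original, but it may be far better. The additional observation here is that a *nearly optimal* point cannot be improved upon by much. Near the optimum, one-sided approximation is therefore two-sided, and chaining gives the exponent $3$.

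The closest earlier work on the problem is by Hazan, Levy and Shalev-Shwartz (2015), who extend the normalized gradient method of Nesterov (1984) to stochastic objectives. They assume that mini-batch *averages* are locally quasi-convex, whereas we constrain only the individual losses. For convex losses, Carmon, Livni and Yehudayoff (2024) determine the sample complexity of ERM up to logarithms, also by using a one-sided bound to control a variance. On the $\ell_\infty$ ball, arbitrary Lipschitz losses are no harder than linear ones (Cheng et al., 2026), so the distinction we study does not arise there.

Compression has also been used for multiclass margin classification (Daniely and Shalev-Shwartz, 2014) and for robust regression (Attias and Hanneke, 2023). Bagging has since given optimal bounds for the robust $0$-$1$ loss (Montasser, 2026; Hanneke and Shaeiri, 2026). These results either concern the $0$-$1$ loss or allow predictors outside the class. Uniform convergence bounds for multiclass margin losses grow with the number of labels (e.g., Lei et al., 2019). We show that the excess ramp risk can be bounded independently of the number of labels, and that the price of doing so is exactly a factor $1/\varepsilon$.

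## 2 Problem Setup

Let $\mathbb B_d$ be the Euclidean unit ball and let $W\subseteq\mathbb B_d$ be nonempty, closed and convex. We write $\mathcal Q(W)$ for the set of $1$-Lipschitz functions $f:W\to\mathbb R$ all of whose sublevel sets are convex. For radius $B$ and Lipschitz constant $L$, replace $\varepsilon$ by $\varepsilon/(BL)$ throughout.

We identify an example with its loss function. Subtracting a constant from each loss changes nothing, so we may assume that losses take values in $[0,2]$. We make the usual measurability assumptions. The *excess risk* of $w$ is $\Delta(w)=F(w)-\min_WF$. Logarithms are natural, $x_+=\max\{x,0\}$, and $\lesssim$ hides universal constants.

**Definition 1 (Sample complexity).** For $\mathcal F\subseteq\mathcal Q(W)$, let $\mathcal M(\varepsilon,\delta;\mathcal F)$ be the least $n$ for which some rule, possibly randomized, has the following property. For every distribution $\mathcal D$ on $\mathcal F$, given $n$ i.i.d. losses, it returns $\hat w\in W$ with $\Delta(\hat w)\le\varepsilon$ with probability at least $1-\delta$.

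**Definition 2 (Ramp losses).** Let $\psi(s)=\min\{1,(1-s)_+\}$. For a finite nonempty set $U\subseteq\mathbb B_d$, put
$$f_U(w)=\max_{a\in U}\psi(\langle a,w\rangle).$$
We write $\mathcal R_d$ for the family of these losses on $\mathbb B_d$.

Quasi-convexity is preserved by maxima, so $\mathcal R_d\subseteq\mathcal Q(\mathbb B_d)$. With $U=\{\phi(x,y)-\phi(x,y'):y'\ne y\}$, the function $f_U$ is the multiclass ramp loss for the feature map $\phi$. With $U=\{yx':x'\text{ a perturbation of }x\}$, it is the adversarially robust ramp loss of a linear classifier.

We compare points by a one-sided distance.

**Definition 3 (Shortfall).** The *shortfall* of $v$ relative to $w$ is $\mathrm{sf}(v,w)=\mathbb E_{f\sim\mathcal D}\,(f(v)-f(w))_+$.

Since $|x|=2x_+-x$ and $F(w)-F(v)\le\Delta(w)$, we have
$$\Delta(v)\le\Delta(w)+\mathrm{sf}(v,w),\qquad \mathbb E|f(v)-f(w)|\le2\,\mathrm{sf}(v,w)+\Delta(w).\tag{1}$$
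The second inequality is what makes one-sided approximation two-sided near the optimum.

## 3 Quasi-Convex Losses Can Require Cubically Many Examples

We begin with the lower bound.

**Theorem 1.** For all $d\ge1$ and $\varepsilon,\delta\in(0,1/8)$,
$$\mathcal M(\varepsilon,\delta;\mathcal R_d)=\Omega\!\left(\frac{\min\{1/\varepsilon,\sqrt d\}+\log(1/\delta)}{\varepsilon^2}\right).$$

As in Feldman (2016), we attach random subsets of a large code to the examples. In a convex problem the learner escapes such a construction by averaging codewords. With clipped losses we can make averaging costly. In dimension $k$, ordinary examples create a penalty of order $1/\sqrt k$ for shrinking the norm. This is enough to protect a selection problem among $e^{\Omega(k)}$ codewords, carried by a $1/\sqrt k$ fraction of the data.

**Lemma 2.** Let $k\ge1$, $p=1/(40\sqrt k)$ and $0<\eta\le1/2$. There are a set $B$ with $|B|\ge e^{k/8}$, distributions $\mathcal D_0$ and $(\mathcal D_b)_{b\in B}$ on $\mathcal R_{k+1}$, and a map $\hat b:\mathbb B_{k+1}\to B$ such that, for every $b\in B$:

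1. under $\mathcal D_b$, every $w$ with $\hat b(w)\ne b$ has $\Delta(w)\ge p\eta/160$;
2. $\mathrm{KL}(\mathcal D_b\,\|\,\mathcal D_0)\le4p\eta^2$.

*Proof.* Let $B$ be a maximal subset of $\{\pm1/\sqrt k\}^k$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, a vertex has inner product above $1/2$ with at most an $e^{-k/8}$ fraction of the vertices. Maximality then gives $|B|\ge e^{k/8}$. Distinct codewords satisfy $\|b+b'\|\le\sqrt3<1.74$, so a unit vector has inner product above $0.87$ with at most one codeword.

Let $N$ be a $0.1$-net of the unit sphere of $\mathbb R^k$, with $|N|\le21^k$. For each $u\in\mathbb R^k$ fix $a(u)\in N$ with $\langle a(u),u\rangle\ge0.995\|u\|$. Write $w=(z,u)\in\mathbb R\times\mathbb R^k$, and let $\hat b(w)$ be a codeword with the largest inner product with $a(u)$.

On the unit ball $f_U=1-r_U$, where $r_U(w)=(\min_{a\in U}\langle a,w\rangle)_+$. We work with the reward $r_U$. For $I\subseteq B$, let
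$$h_I(a)=\max\big(\{0\}\cup\{\langle a,b\rangle:b\in I\}\big),\qquad U_I=\Big\{\tfrac12\big(\tfrac1{40}+h_I(a),\,-a\big):a\in N\cup\{0\}\Big\}.$$
Then $U_I\subseteq\mathbb B_{k+1}$, and the following hold.

- (a) We always have $r_{U_I}(w)\le z_+/80$, by taking $a=0$.
- (b) If $b\in I$, $z\ge0$ and $u=zb$, then $r_{U_I}(w)=z/80$, because $h_I(a)\ge\langle a,b\rangle$ for every $a$.
- (c) If $z>0$, $\|u\|\ge0.9z$ and $r_{U_I}(w)>0$, then $\hat b(w)\in I$. Indeed, taking $a=a(u)$ gives $h_I(a(u))>0.995\cdot0.9-1/40>0.87$.

Put $A=1/(4\sqrt k)=10p$, $\beta=p/80=A/800$ and $q=A-\beta(1/2+\eta)$. Under $\mathcal D_b$ the set $U$ is drawn as follows.

- With probability $1/2$, it is $\{(0,\sigma e_i)\}$ for a uniform sign $\sigma$ and a uniform coordinate $i$.
- With probability $q$, it is $\{(1,0)\}$.
- With probability $p$, it is $U_I$. Here $I$ contains $b$ with probability $1/2+\eta$ and each other codeword with probability $1/2$, all independently.
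- Otherwise it is $\{0\}$.

The distribution $\mathcal D_0$ is the same, except that $I$ is uniform. Claim 2 follows from data processing and $\mathrm{KL}(\mathrm{Ber}(1/2+\eta)\,\|\,\mathrm{Ber}(1/2))\le4\eta^2$.

Let $G$ be the expected reward under $\mathcal D_b$. The first kind of example contributes $\|u\|_1/(4k)\le A\|u\|$, with equality when $u$ is a multiple of a codeword. By (b),
$$G\big((1,b)/\sqrt2\big)\ge\big(A+q+\beta(1/2+\eta)\big)/\sqrt2=\sqrt2A.$$
Now suppose that $\hat b(w)\ne b$. There are three cases.

If $z\le0$, then $G(w)\le A\le\sqrt2A-\beta$ by (a).

If $z>0$ and $\|u\|<0.9z$, then $z+\|u\|\le1.9/\sqrt{1.81}\le\sqrt2-0.0019$. By (a),
$$G(w)\le A\|u\|+(q+\beta)z\le A(z+\|u\|)+\beta/2\le\sqrt2A-\beta.$$

If $z>0$ and $\|u\|\ge0.9z$, then by (c) the reward from $U_I$ is positive with probability at most $1/2$. Hence
$$G(w)\le A\|u\|+(A-\beta\eta)z\le\sqrt{A^2+(A-\beta\eta)^2}\le\sqrt2A-\beta\eta/2,$$
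where the last step uses $\beta\eta\le A/2$.

In every case $\Delta(w)\ge\beta\eta/2=p\eta/160$. ∎

*Proof of Theorem 1.* First let $U=\{e_1\}$ with probability $1/2\pm2\varepsilon$, and $U=\{-e_1\}$ otherwise. The sign of the first coordinate of any $\varepsilon$-optimal point reveals the bias of this coin. The standard testing bound gives $\Omega(\log(1/\delta)/\varepsilon^2)$.

Next let $k=\min\{d-1,\lfloor(25600\,\varepsilon)^{-2}\rfloor\}$. If $k<32$, then $\min\{1/\varepsilon,\sqrt d\}=O(1)$ and the coin bound suffices. Otherwise apply Lemma 2 on the first $k+1$ coordinates with $\eta=320\varepsilon/p\le1/2$. A wrong codeword then has excess risk at least $2\varepsilon$, so a successful learner identifies a uniformly random $b\in B$ with probability at least $3/4$. Fano's inequality gives
$$4np\eta^2+\log2\ge\tfrac34\cdot\tfrac k8.$$
Thus $n\ge k/(64p\eta^2)=\Omega(\sqrt k/\varepsilon^2)$, and $\sqrt k=\Omega(\min\{1/\varepsilon,\sqrt d\})$. ∎

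Each set $U$ above has at most $21^k+1$ elements. So for $K$ labels and large enough $d$, the same proof gives the lower bound $\Omega(\min\{1/\varepsilon,\sqrt{\log K}\}/\varepsilon^2)$ for the multiclass ramp loss.

## 4 Quasi-Convexity is Sufficient for Dimension-Free Learnability

We now show that the construction above is the worst possible.

**Theorem 3.** For every $W\subseteq\mathbb B_d$ and all $\varepsilon,\delta\in(0,1/8)$,
$$\mathcal M(\varepsilon,\delta;\mathcal Q(W))=O\!\left(\frac{\min\{1/\varepsilon,\sqrt d\}+\log(1/\delta)}{\varepsilon^2}\right).$$

**Corollary 4.** Both $\mathcal M(\varepsilon,\delta;\mathcal Q(\mathbb B_d))$ and $\mathcal M(\varepsilon,\delta;\mathcal R_d)$ are of exactly this order.

Section 4.1 treats the realizable problem of matching a fixed comparator. Section 4.2 uses it to learn when no comparator is given.

### 4.1 Compression Against a Fixed Comparator

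Fix $w\in W$. The requirement that $f(v)\le f(w)$ inflates the example $f$ into all the halfspaces containing a sublevel set of $f$. These constraints are realizable, since $w$ satisfies them. We solve them approximately by successive projections, as in the relaxation method of Agmon (1954), and record one small integer per step. Define
$$H(\alpha)=\min\{\alpha^{-2},\ d^{3/4}\alpha^{-1/2}\},\qquad0<\alpha\le1.$$

**Lemma 5.** There is a universal constant $c$ such that, for every $W$ and every $\alpha\in(0,1]$, there are an integer $m\le c/\alpha^2$, a set $\Omega$ of messages with $m|\Omega|\le e^{cH(\alpha)}$, and a decoder with the following properties.

1. Given a message and $f_1,\dots,f_m\in\mathcal Q(W)$, the decoder outputs $v_1,\dots,v_m\in W$. The point $v_t$ does not depend on $f_t,\dots,f_m$.
2. For every $w\in W$ and all $f_1,\dots,f_m$, there is a message for which
$$\frac1m\sum_{t=1}^m\big(f_t(v_t)-f_t(w)\big)_+\le\alpha.$$
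This message can be chosen so that $v_t$ is a function of $w$ and $f_1,\dots,f_{t-1}$ only.

*Proof.* Here we obtain $m|\Omega|\le e^{O(\alpha^{-2})}$. This proves the lemma when $\alpha\ge d^{-1/2}$, and it is all that our dimension-free results need. Smaller $\alpha$ is treated in Appendix A.

Let $m=\lceil4/\alpha^2\rceil$ and $\gamma=1/\sqrt m$. A message is a sequence $(j_1,\dots,j_m)$ of nonnegative integers with sum at most $m$, so $|\Omega|=\binom{2m}m\le4^m$.

The decoder starts from the point $v_1$ of minimum norm in $W$. At step $t$ it forms the closed convex set
$$K_t=\{x\in W:f_t(x)\le f_t(v_t)-j_t\gamma\}.$$
It lets $v_{t+1}$ be the projection of $v_t$ onto $K_t$, or $v_t$ itself if $K_t$ is empty.

Given $w$, choose $j_t=\lfloor(f_t(v_t)-f_t(w))_+/\gamma\rfloor$ at each step. If $j_t=0$, the point does not move. If $j_t\ge1$, then $w\in K_t$, and the Lipschitz property gives $\mathrm{dist}(v_t,K_t)\ge j_t\gamma$. In both cases
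$$\|v_{t+1}-w\|^2\le\|v_t-w\|^2-j_t^2\gamma^2.$$
Since $v_1$ is the projection of the origin onto $W$, we have $\|v_1-w\|\le\|w\|\le1$. Therefore $\sum_tj_t\le\sum_tj_t^2\le m$, and the message is admissible. Finally,
$$\frac1m\sum_t\big(f_t(v_t)-f_t(w)\big)_+\le\frac\gamma m\sum_t(j_t+1)\le2\gamma\le\alpha.\qquad∎$$

The learner does not know the right message, so it decodes all of them. This is the device that Hopkins et al. (2022) use to pass from realizable to agnostic learning.

**Lemma 6.** There is a universal constant $c_1$ such that the following hold for all $W$, $\mathcal D$ and $\alpha\in(0,1]$.

1. From at most $c_1/\alpha^2$ examples, without knowing $\mathcal D$, one can construct a *candidate set* of at most $e^{c_1H(\alpha)}$ points of $W$. For each fixed $w\in W$, with probability at least $1/2$ it contains a point $v$ with $\mathrm{sf}(v,w)\le\alpha$.
2. For every finite nonempty $V\subseteq W$ there is a set $V'\subseteq W$ that contains, for each $w\in V$, a point $v$ with $\mathrm{sf}(v,w)\le\alpha$, and that satisfies
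$$\log|V'|\le c_1H(\alpha)+\log(1+2\log|V|).$$

*Proof.* Apply Lemma 5 at scale $\alpha/2$ to i.i.d. examples, and collect all the points decoded from all the messages. The size bound follows from $H(\alpha/2)\le4H(\alpha)$.

For the message associated with $w$, the point $v_t$ is independent of $f_t$. Hence $\mathbb E\,\mathrm{sf}(v_t,w)=\mathbb E(f_t(v_t)-f_t(w))_+$. It follows that $\mathbb E\min_t\mathrm{sf}(v_t,w)\le\alpha/2$, and Markov's inequality proves claim 1.

By claim 1, some realization of the candidate set serves at least half of the points of $V$. Remove those points and repeat. No point remains after at most $1+\log_2|V|\le1+2\log|V|$ rounds. Let $V'$ be the union of the sets used. ∎

### 4.2 Selecting Among the Candidates

Put
$$\Gamma=\min\{1/\varepsilon,\sqrt d\},\qquad\lambda=\log(2/\delta),\qquad R=\lceil\log_2(2/\delta)\rceil.$$
The learning rule has two steps.

1. Construct $R$ independent candidate sets at scale $\varepsilon$, and let $V_0$ be their union.
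2. Draw $n=\lceil(\Gamma+\lambda)/\varepsilon^2\rceil$ fresh examples, and return a point $\hat w\in V_0$ of least empirical risk on them.

*Proof of Theorem 3.* The rule uses $O((\Gamma+\lambda)/\varepsilon^2)$ examples. We show that $\Delta(\hat w)\lesssim\varepsilon$ with probability at least $1-\delta$. Dividing $\varepsilon$ by a constant then gives the theorem.

Apply Lemma 6 to a minimizer of $F$. By (1), with probability at least $1-\delta/2$, the set $V_0$ contains a point $v^\circ$ with $\Delta(v^\circ)\le\varepsilon$. Condition on such a set $V_0$.

*A hierarchy of one-sided covers.* Let $\alpha_j=2^j\varepsilon$ for $0\le j\le J$, where $J$ is the largest integer with $\alpha_J\le1$, and write $H_j=H(\alpha_j)$. For $j=1,\dots,J$, apply claim 2 of Lemma 6 to $V_{j-1}$ at scale $\alpha_j$. This gives a set $V_j$ and a map $\pi_j:V_{j-1}\to V_j$ with $\mathrm{sf}(\pi_j(w),w)\le\alpha_j$. These objects are used only in the analysis, and they do not depend on the fresh examples.

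We have $\log(1+2h)\le2+h/8$ for $h\ge0$, and also $H_j\ge1$ and $H_{j-1}\le4H_j$. Induction therefore gives
$$\log|V_j|\le(2c_1+4)H_j+\log R.\tag{2}$$

*The links have small variance.* For $w\in V_0$, let $w_0=w$ and $w_j=\pi_j(w_{j-1})$ for $1\le j\le J$, and put $w_{J+1}=v^\circ$. Define
$$g_j(f)=f(w_j)-f(w_{j+1}),\qquad0\le j\le J.$$
These functions sum to $f(w)-f(v^\circ)$. Each satisfies $|g_j|\le2$ and is determined by $w_j\in V_j$.

The first inequality in (1) gives $\Delta(w_j)\le\Delta(w)+2\alpha_j$. The second then gives, for $j<J$,
$$\mathbb E|g_j|\le2\alpha_{j+1}+\Delta(w_j)\le\Delta(w)+6\alpha_j.$$
The resulting bound also holds for $j=J$, because $\alpha_J>1/2$. Consequently
$$\mathbb Eg_j^2\le2\big(\Delta(w)+6\alpha_j\big).\tag{3}$$

*Concentration.* Write $\hat{\mathbb E}$ for the mean over the fresh examples. For a fixed $g$ with $|g|\le2$, Bernstein's inequality gives
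$$\mathbb Eg-\hat{\mathbb E}g\lesssim\sqrt{x\,\mathbb Eg^2/n}+x/n$$
with probability at least $1-e^{-x}$. Apply this to every possible link at level $j$, with
$$x_j=\log|V_j|+\lambda+(J-j+1).$$
The total failure probability is at most $\delta/2$. Moreover $x_j\lesssim H_j+\lambda$, by (2) and the inequalities $J-j+1\lesssim\alpha_j^{-1/2}\le H_j$.

Now follow the chain that starts at $\hat w$, and write $\hat\Delta=\Delta(\hat w)$. Since $\hat{\mathbb E}[f(\hat w)-f(v^\circ)]\le0$, inequality (3) yields
$$\hat\Delta\ \lesssim\ \varepsilon+\sum_{j=0}^J\left(\sqrt{\frac{(\hat\Delta+\alpha_j)(H_j+\lambda)}n}+\frac{H_j+\lambda}n\right).\tag{4}$$

*Summing over the levels.* The sequence $H_j$ decreases geometrically, and $H_0\le\Gamma/\varepsilon$. Also $(J+1)^2\lesssim1/\varepsilon$. Hence
$$\sum_j\sqrt{\frac{H_j+\lambda}n}\lesssim\sqrt{\frac{\Gamma+\lambda}{\varepsilon n}}\le\sqrt\varepsilon,\qquad\text{and so}\qquad\sum_j\frac{H_j+\lambda}n\lesssim\varepsilon.$$

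Next, $\alpha_jH_j=\min\{\alpha_j^{-1},d^{3/4}\alpha_j^{1/2}\}$. Using only the first expression gives $\sum_j\sqrt{\alpha_jH_j}\lesssim\varepsilon^{-1/2}$. Splitting the sum at $\alpha_j=d^{-1/2}$ gives two geometric series, and the bound $\sum_j\sqrt{\alpha_jH_j}\lesssim d^{1/4}$. Together with $\sum_j\sqrt{\alpha_j}\lesssim1$, this shows that
$$\sum_j\sqrt{\frac{\alpha_j(H_j+\lambda)}n}\lesssim\sqrt{\frac{\Gamma+\lambda}n}\le\varepsilon.$$
Substituting into (4) gives $\hat\Delta\lesssim\varepsilon+\sqrt{\varepsilon\hat\Delta}$, and therefore $\hat\Delta\lesssim\varepsilon$. ∎

## 5 The Same Exponent Governs Online Learning

Lemma 5 holds for arbitrary sequences of losses, which suggests that the i.i.d. assumption can be dropped. Let $f_1,\dots,f_T\in\mathcal Q(W)$ be fixed in advance. On round $t$ the learner draws $w_t\in W$ and then observes $f_t$. Its regret is
$$\mathbb E\sum_{t=1}^Tf_t(w_t)-\min_{w\in W}\sum_{t=1}^Tf_t(w).$$
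Exponential weights over a cover of $W$ gives regret $O(\sqrt{dT\log T})$ for all Lipschitz losses (see Krichene et al., 2015). This is trivial when $d\ge T$.

**Theorem 7.** For every $W$ and $T$, some learner has regret $O(T^{2/3})$ on every sequence in $\mathcal Q(W)$. If $W=\mathbb B_d$ and $d\ge T^{2/3}$, every learner has regret $\Omega(T^{2/3})$ on some sequence in $\mathcal R_d$.

The proof is in Appendix B. Each message becomes an expert, as in Ben-David, Pál and Shalev-Shwartz (2009), and experts from all scales are combined along a tree. The role of near-optimality is played by a dichotomy. Either the experts track the comparator from both sides, or one of them beats the comparator by enough to pay for the extra variance.

## 6 Discussion and Future Directions

Convex sublevel sets are enough to remove the dimension from the sample complexity, even though the population risk is not convex. They do not preserve the convex rate. Clipping a convex loss can raise the sample complexity from $1/\varepsilon^2$ to $1/\varepsilon^3$, and by Theorem 3 it can do no worse.

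Our results are statistical. The rule of Section 4 performs a number of projections that does not grow with $d$, but that number is exponential in $1/\varepsilon^2$. We do not know whether a more familiar rule, such as norm-regularized ERM, attains the optimal rate.

The lower bound concerns learners that return a vector in $W$. In a supervised problem one may allow other predictors, and then it need not apply. For the ramp loss with $K$ labels, it also remains to decide whether the factor $\sqrt{\log K}$ from Section 3 is the right one. Finally, the exponent $3$ comes from Euclidean compression, and it would be interesting to find its counterpart for other norms.

## Appendix A. Auxiliary Proofs Related to Compression in Low Dimension

*Proof of Lemma 5 for $\alpha<d^{-1/2}$.* We replace projections by updates in the style of the second-order perceptron (Cesa-Bianchi, Conconi and Gentile, 2005). Put
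$$\gamma=\alpha/4,\qquad\kappa=\frac1{d\gamma^2}\ge1,\qquad L=1+\log\kappa,\qquad m=\lceil2dL\sqrt\kappa\,\rceil.$$
Since $L\le2\sqrt\kappa$, we have $m\lesssim d\kappa\lesssim\alpha^{-2}$.

*Messages.* A message is a pair of sequences $(j_t)_{t\le m}$ and $(k_t)_{t\le m}$ of nonnegative integers. Each sequence has sum at most $m$ and at most $dL$ nonzero entries. Choosing first the positions and then the values of the nonzero entries shows that the number of such sequences is at most
$$\sum_{i\le dL}\binom mi^2\le\left(\frac{em}{dL}\right)^{2dL}\le(3e\sqrt\kappa)^{2dL}.$$
Thus $\log(m|\Omega|)\lesssim dL^2\lesssim d\kappa^{1/4}\lesssim H(\alpha)$.

*Decoder.* Start with $u_1=0$ and $M_1=\kappa^{-1}I$. At step $t$, output the projection $v_t$ of $u_t$ onto $W$, and let
$$K_t=\{x\in W:f_t(x)\le f_t(v_t)-j_t\gamma\}.$$
If $j_t=0$ or $K_t$ is empty, leave $u_t$ and $M_t$ unchanged. Otherwise, projection onto $W$ is nonexpansive and fixes $K_t$, so
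$$\mathrm{dist}(u_t,K_t)\ge\mathrm{dist}(v_t,K_t)\ge j_t\gamma>0.$$
Let $a_t$ be the unit vector pointing to $u_t$ from its projection onto $K_t$, and set
$$M_{t+1}=M_t+a_ta_t^\top,\qquad u_{t+1}=u_t-k_t\gamma M_{t+1}^{-1}a_t.$$

*The message for $w$.* If $f_t(v_t)-f_t(w)<3\gamma$, put $j_t=k_t=0$. Otherwise put $j_t=\lfloor(f_t(v_t)-f_t(w))/\gamma\rfloor\ge3$ and call $t$ an *update*. In this case $w\in K_t$, so
$$r_t:=\langle a_t,u_t-w\rangle\ge\mathrm{dist}(u_t,K_t)\ge j_t\gamma.$$
Put $k_t=\lfloor r_t/\gamma\rfloor\ge j_t$. The resulting point $v_t$ depends only on $w$ and $f_1,\dots,f_{t-1}$.

*Admissibility.* Let $\Phi_t=(u_t-w)^\top M_t(u_t-w)$, so that $\Phi_1\le d\gamma^2$. On an update, let $s_t=a_t^\top M_t^{-1}a_t\le\kappa$. Then $a_t^\top M_{t+1}^{-1}a_t=s_t/(1+s_t)$, and expanding the square gives
$$\Phi_{t+1}=\Phi_t+(r_t-k_t\gamma)^2-\frac{k_t^2\gamma^2}{1+s_t}.$$
Suppose that there are $\nu$ updates. All sums and products below range over them. Since $|r_t-k_t\gamma|\le\gamma$ and $\Phi_{m+1}\ge0$,
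$$\sum_t\frac{k_t^2}{1+s_t}\le d+\nu.\tag{5}$$
The matrix determinant lemma and the AM–GM inequality give
$$\prod_t(1+s_t)=\frac{\det M_{m+1}}{\det M_1}\le\left(1+\frac{\kappa\nu}d\right)^d.$$
Apply $\log x\le x-1$ to each term of (5), and recall that $k_t\ge3$. We obtain
$$2\nu\le\sum_t\log k_t^2\le d+d\log\left(1+\frac{\kappa\nu}d\right)\le d+d\log\kappa+\nu.$$
Hence $\nu\le dL$.

Using (5) again, $\sum_tk_t^2\le(1+\kappa)(d+\nu)\le4\kappa dL$. By the Cauchy–Schwarz inequality,
$$\sum_tj_t\le\sum_tk_t\le2dL\sqrt\kappa\le m,$$
so the message is admissible.

Finally, $(f_t(v_t)-f_t(w))_+\le(j_t+3)\gamma$ at every step. The average of these quantities is therefore at most $4\gamma=\alpha$. ∎

## Appendix B. Auxiliary Proofs Related to Online Learning

The following aggregation lemma combines tree-structured exponential weights (Cesa-Bianchi et al., 2017) with second-order penalties (Hazan and Kale, 2010).

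**Lemma 8.** Let $\mathcal E_1,\dots,\mathcal E_J$ be finite sets of experts, and let $e_0$ be a further expert. Suppose that all losses $\ell_t(e)$ lie in $[0,2]$, and put $\eta_j=8^{j-J}/100$. There is a learner whose total expected loss, for every path $(e_1,\dots,e_J)\in\prod_j\mathcal E_j$, is at most
$$\sum_t\ell_t(e_J)+\sum_{j=1}^J\left(16\eta_j\sum_t\big(\ell_t(e_j)-\ell_t(e_{j-1})\big)^2+\frac{\log|\mathcal E_j|}{\eta_j}\right).$$

*Proof.* The nodes of the tree are the prefixes $(e_1,\dots,e_j)$. On each round, every node $v$ holds a distribution $\mu_v$ on $\mathcal E_J$. A leaf holds the point mass on its last expert. The learner draws from the distribution at the root. For a node $v$ and an expert $e$, write
$$\bar\ell_t(v)=\mathbb E_{e'\sim\mu_v}\ell_t(e'),\qquad s_t(v,e)=\mathbb E_{e'\sim\mu_v}\big(\ell_t(e')-\ell_t(e)\big)^2\le4.$$

The node $v=(e_1,\dots,e_{j-1})$ mixes the distributions of its children $u$ by exponential weights with rate $\eta_j$, using the losses
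$$x_t(u)=\bar\ell_t(u)-\ell_t(e_{j-1})+8\eta_js_t(u,e_{j-1}).$$
These satisfy $x_t(u)^2\le2s_t(u,e_{j-1})$ and $\eta_j|x_t(u)|\le1$. With $\mathbb E_t$ denoting the average under the current weights, the standard bound for exponential weights states that, for every child $u$,
$$\sum_t\mathbb E_tx_t\le\sum_tx_t(u)+\eta_j\sum_t\mathbb E_tx_t^2+\frac{\log|\mathcal E_j|}{\eta_j}.$$
Both $\bar\ell_t$ and $s_t$ are linear in the distribution. Hence, for $u=(e_1,\dots,e_j)$,
$$\sum_t\big[\bar\ell_t(v)+6\eta_js_t(v,e_{j-1})\big]\le\sum_t\big[\bar\ell_t(u)+8\eta_js_t(u,e_{j-1})\big]+\frac{\log|\mathcal E_j|}{\eta_j}.$$
Now use
$$s_t(u,e_{j-1})\le2s_t(u,e_j)+2\big(\ell_t(e_j)-\ell_t(e_{j-1})\big)^2.$$
For $j<J$ we have $16\eta_j\le6\eta_{j+1}$, and at a leaf $s_t(u,e_J)=0$. The inequalities along the path therefore telescope to the claim. ∎

*Proof of Theorem 7.* For the upper bound we may assume that $T$ exceeds a universal constant. Let $J$ be the largest integer with $4^J\le T^{1/3}$, and let $e_0$ be an expert that always plays one fixed point of $W$.

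For $1\le j\le J$, take the scheme of Lemma 5 at scale $4^{-j}$. Its length is $m_j\le c16^j\le T$. Divide the rounds into $m_j$ consecutive blocks, each of length at most $2T/m_j$. Choose one round uniformly and independently from each block, and feed the losses of these rounds to the decoder.

Every message defines an expert that plays the $i$-th decoded point throughout block $i$. This point depends only on earlier blocks, so the learner can compute it in time. Let $\mathcal E_j$ consist of $e_0$ and all the experts at scales $4^{-1},\dots,4^{-j}$. Then $\log|\mathcal E_j|\lesssim16^j$. Run the learner of Lemma 8 on these sets.

Fix a comparator $w$. For $j\ge1$, let $e_j$ be the expert given by the message for $w$ at scale $4^{-j}$. For $0\le j\le J$, put
$$D_j=\sum_t\big(\ell_t(e_j)-f_t(w)\big)_+.$$
The point that $e_j$ plays in a block is independent of the round sampled from that block. Lemma 5 therefore gives $\mathbb ED_j\le2\cdot4^{-j}T$ for $j\ge1$. The same bound holds trivially for $j=0$.

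Let $j^*$ minimize $\sum_t\ell_t(e_j)$ over $0\le j\le J$, and put
$$\Lambda=\Big(\sum_tf_t(w)-\sum_t\ell_t(e_{j^*})\Big)_+.$$
As in (1), we have $\sum_t|\ell_t(e_j)-f_t(w)|\le2D_j+\Lambda$ for every $j$. Consequently
$$\sum_t\big(\ell_t(e_j)-\ell_t(e_{j-1})\big)^2\le4(D_j+D_{j-1}+\Lambda).$$
Considering the cases $\Lambda=0$ and $\Lambda>0$ separately also gives
$$\sum_t\ell_t(e_{j^*})\le\sum_tf_t(w)+D_J-\Lambda.$$

Apply Lemma 8 to the path that follows $e_1,\dots,e_{j^*}$ and then repeats $e_{j^*}$. The total coefficient of $\Lambda$ is at most $64\sum_j\eta_j-1<0$, so the terms in $\Lambda$ can be dropped. Taking expectations, the regret is at most a constant times
$$4^{-J}T+\sum_{j=1}^J\big(8^{j-J}4^{-j}T+8^{J-j}16^j\big)\ \lesssim\ 4^{-J}T+16^J\ \lesssim\ T^{2/3}.$$

For the lower bound, suppose that a learner has regret at most $\rho$ on every sequence in $\mathcal R_d$. Run it on $T$ i.i.d. losses and return a uniformly chosen iterate. The expected excess risk is at most $\rho/T$.

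Let $\varepsilon=c'T^{-1/3}$ for a small constant $c'$. If $\rho\le\varepsilon T/10$, then by Markov's inequality this rule attains accuracy $\varepsilon$ with probability at least $9/10$. When $d\ge T^{2/3}$, Theorem 1 says that this requires $\Omega(T^{1/3}/\varepsilon^2)=\Omega(T/c'^2)$ examples, which exceeds $T$ for small enough $c'$. Hence $\rho>\varepsilon T/10=\Omega(T^{2/3})$. ∎
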